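# A Short Convergence Proof for Warm-Restart Stochastic Gradient Descent with the Sine Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short proof of the $O(\mu^{-5/3}T^{-2/3})$ convergence rate of stochastic gradient descent (SGD) with the sine step size of Soheil Shamaee and Fathi Hafshejani, for smooth functions satisfying the Polyak–Łojasiewicz (PL) condition. After the usual descent inequality, one application of concavity shows that the expected error minus an explicit function of the current step size contracts at every iteration. The proof estimates no weighted sum of noise terms and does not divide the iterations into phases. It also covers any number of warm restarts. The constants in the published statement need correction, as a quadratic example shows, and our bound improves both terms of the corrected statement. The $O(1/\sqrt T)$ rate without the PL condition is proved as well.

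**Keywords:** stochastic gradient descent; sine step size; Polyak–Łojasiewicz condition; convergence rate

**MSC:** 90C15; 90C26

## 1. Introduction

Stochastic gradient descent (SGD), which goes back to Robbins and Monro [1], minimizes a function by following inexpensive random estimates of its gradient. Its accuracy depends on the step size: long steps remove the initial error quickly, while short steps admit less noise. For smooth non-convex functions, Ghadimi and Lan [2] balanced these effects to obtain an $O(1/\sqrt T)$ bound on the expected squared gradient after $T$ iterations.

Warm restarts, introduced with the cosine step size by Loshchilov and Hutter [3], lower the step size over a cycle and then reset it. Soheil Shamaee and Fathi Hafshejani [4] proposed a sine step size for this framework. Like the cosine step size, it vanishes quadratically at the end of a cycle.

Under the Polyak–Łojasiewicz (PL) condition [5,6], the analysis of SGD reduces to a scalar recursion, which has been treated in two ways for such step sizes. Li, Zhuang, and Orabona [7] obtained the rate $O(\mu^{-5/3}T^{-2/3})$ for the cosine step size, with and without restarts. They expand the recursion, bound each tail sum of the step sizes by a cubic, and compare the resulting weighted sum with a Gamma integral. The main theorem of [4], Theorem 2 there, carries this method and rate over to the sine step size.

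The work closest to ours is that of Jiang, Li, Milzarek, and Qiu [8], who avoid the expansion by generalizing Chung's lemma [9]. They subtract a comparison sequence from the error and use a tangent-line inequality to show that the difference contracts. For the recursion considered here, that sequence is a multiple of the step size. With the cosine step size, their condition holds on only part of the cycle, so they split the iterations and treat the remainder with a separate extension lemma.

We borrow the subtraction and the tangent-line step from this approach. What is new, to our knowledge, is a nonlinear comparison sequence that is valid at every iteration and can be verified in one line.

### Contribution

The results of this paper are the following:

- We prove the main theorem of [4] from one scalar inequality (Lemma 3), with no cut-off index, tail-sum estimate, integral, or parameter to optimize.
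- The same proof applies to every $T\ge1$, every initial step size $\eta_0\le 1/L$, and any number of restarts.
- We show that the inequality printed in [4], which omits the noise variance, is false as it stands. Once its missing factors are restored, it follows from our bound, which has a faster exponential term and a noise term more than twelve times smaller.

Section 2 describes the problem and the algorithm. Section 3 proves the convergence rates without and with the PL condition. Section 4 compares the statements and proofs with earlier ones, and Section 5 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, and $\mathbb E_t$ is the expectation conditional on the history before the $t$-th stochastic gradient is drawn.

## 2. Problem Formulation and Methodology

Let $f:\mathbb R^d\to\mathbb R$ be differentiable, with $f^*=\inf f>-\infty$. A typical case is the finite sum $f=\frac1n\sum_{i=1}^n f_i$. From a point $x_1$ with $\mathbb E[f(x_1)]<\infty$, SGD computes

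$$x_{t+1}=x_t-\eta_tg_t. \tag{1}$$

We write $\Delta_t=\mathbb E[f(x_t)]-f^*$ and use the assumptions of [4].

**A1:** There is $L>0$ such that $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$ for all $x,y$.

**A2:** There is $\mu>0$ such that $\frac12\|\nabla f(x)\|^2\ge\mu(f(x)-f^*)$ for all $x$.

**A3:** For every $t$, $\mathbb E_t[g_t]=\nabla f(x_t)$ and $\mathbb E_t\|g_t-\nabla f(x_t)\|^2\le\sigma^2$.

Unbiasedness is implicit in the mini-batch sampling of [4] and is needed for the descent lemma quoted there.

Choosing $y=x-\nabla f(x)/L$ in A1 gives

$$\|\nabla f(x)\|^2\le2L(f(x)-f^*). \tag{2}$$

Hence A1 and A2 imply $\mu\le L$ unless $f$ is constant.

### 2.1. Sine Step Size

For a cycle length $T$ and an initial value $\eta_0>0$, the step size of [4] is

$$\eta_t=2\eta_0\sin^2\Big(\frac{T-t}{4T}\pi\Big)=\eta_0\Big(1-\sin\frac{\pi t}{2T}\Big),\qquad 1\le t\le T. \tag{3}$$

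In particular, $0\le\eta_t\le\eta_0$ and $\eta_T=0$.

### 2.2. Warm-Restart Algorithm

Algorithm 1 of [4] repeats (3), starting each cycle where the previous one ended. We number the iterations consecutively and extend (3) by $\eta_{t+T}=\eta_t$. The algorithm is then simply (1), and its output after $m$ cycles is $x_{mT}=x_{mT+1}$.

## 3. Convergence

We begin with two facts about the step size and the standard descent inequality [2]. The two subsections that follow are independent of each other.

**Lemma 1.** *The step size (3) satisfies*

$$\sqrt{\eta_t}-\sqrt{\eta_{t+1}}\le\frac{\pi\sqrt{2\eta_0}}{4T}\quad\text{for all }t\ge1,\qquad\text{and}\qquad\sum_{t=1}^T\eta_t\ge\frac{\eta_0(T-1)}4.$$

**Proof.** Within a cycle, the first inequality holds because the sine is $1$-Lipschitz. At a restart, its left side is non-positive. For the second, sum

$$\eta_t+\eta_{T-t}=\eta_0\Big(2-\sin\frac{\pi t}{2T}-\cos\frac{\pi t}{2T}\Big)\ge(2-\sqrt2)\eta_0\ge\frac{\eta_0}2$$

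over $1\le t\le T-1$. □

**Lemma 2.** *Under A1 and A3, if $0\le\eta_t\le1/L$ for all $t$, then*

$$\Delta_{t+1}+\frac{\eta_t}2\mathbb E\|\nabla f(x_t)\|^2\le\Delta_t+\frac{L\sigma^2}2\eta_t^2. \tag{4}$$

**Proof.** By A1 and A3,

$$\mathbb E_t[f(x_{t+1})]\le f(x_t)-\eta_t\|\nabla f(x_t)\|^2+\frac{L\eta_t^2}2\big(\|\nabla f(x_t)\|^2+\sigma^2\big).$$

Use $L\eta_t\le1$ and take expectations. By induction, every $\Delta_t$ is finite. □

### 3.1. Convergence Without the PL Condition

For completeness, we recover Theorem 1 of [4], with its misplaced factor $L$ corrected (see Section 4.1). The argument is the usual one from [2].

**Theorem 1.** *Assume A1 and A3, and use (3) with $T\ge2$ and $\eta_0=1/(L\sqrt T)$. Let $\bar x_T=x_\tau$, where $\tau\in\{1,\dots,T\}$ is drawn independently with probabilities proportional to $\eta_1,\dots,\eta_T$. Then*

$$\mathbb E\|\nabla f(\bar x_T)\|^2\le\frac{12L\Delta_1+\sigma^2}{\sqrt T}.$$

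**Proof.** Summing (4) and using $\eta_t^2\le\eta_0\eta_t$ and Lemma 1, we get

$$\mathbb E\|\nabla f(\bar x_T)\|^2\le\frac{2\Delta_1}{\sum_{t=1}^T\eta_t}+L\eta_0\sigma^2\le\frac{8T}{T-1}\cdot\frac{L\Delta_1}{\sqrt T}+\frac{\sigma^2}{\sqrt T}.$$

This proves the claim for $T\ge3$. If $T=2$, then $\bar x_T=x_1$ and (2) suffices. □

### 3.2. Convergence with the PL Condition

The next lemma contains the whole analysis of the noise.

**Lemma 3.** *Let $\delta\ge0$ and $U(b)=(b^3+3\delta)^{2/3}$. If $b,c\in[0,1]$ and $b-c\le\delta$, then*

$$(1-b^2)\,U(b)+b^4\le U(c).$$

**Proof.** We have

$$(1-b^2)(b^3+3\delta)^{2/3}+b^2(b^3)^{2/3}\le(b^3-3\delta b^2+3\delta)^{2/3}\le(c^3+3\delta)^{2/3}.$$

The first inequality is the concavity of $z\mapsto z^{2/3}$, with weights $1-b^2$ and $b^2$. The second follows from the tangent-line bound $c^3\ge b^3+3b^2(c-b)\ge b^3-3\delta b^2$. □

We can now prove the main theorem. The setting of Theorem 2 in [4] is $m=1$ and $\eta_0=1/L$.

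**Theorem 2.** *Assume A1–A3, and use (3) with $0<\eta_0\le1/L$. For all integers $T,m\ge1$,*

$$\Delta_{mT+1}\le\exp\Big(-\frac{\mu\eta_0m(T-1)}4\Big)\Delta_1+\frac{(3\pi)^{2/3}}4\cdot\frac{L\sigma^2\eta_0^{1/3}}{\mu^{5/3}T^{2/3}}. \tag{5}$$

**Proof.** We may assume that $f$ is not constant, so that $\mu\le L$. Put

$$b_t=\sqrt{\mu\eta_t}\in[0,1],\qquad\delta=\frac{\pi\sqrt{2\mu\eta_0}}{4T},\qquad K=\frac{L\sigma^2}{2\mu^2}.$$

By (4) and A2,

$$\Delta_{t+1}\le(1-b_t^2)\Delta_t+Kb_t^4. \tag{6}$$

Lemma 1 gives $b_t-b_{t+1}\le\delta$, so Lemma 3 turns (6) into

$$\Delta_{t+1}-KU(b_{t+1})\le(1-b_t^2)\big(\Delta_t-KU(b_t)\big).$$

Since $0\le1-b_t^2\le e^{-\mu\eta_t}$ and $U\ge0$, it follows for every $N\ge1$ that

$$\Delta_N\le\exp\Big(-\mu\sum_{t<N}\eta_t\Big)\Delta_1+KU(b_N). \tag{7}$$

Take $N=mT$. Then $\eta_N=0$, so $\Delta_{N+1}=\Delta_N$ and $KU(b_N)=K(3\delta)^{2/3}$, which is the last term of (5). By Lemma 1, the sum in (7) is at least $m\eta_0(T-1)/4$. □

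The choice of $U$ has a simple explanation. The right side of (6), divided by $K$, averages $\Delta_t/K$ with the moving target $b_t^2$, giving the target weight $b_t^2$. On taking the power $3/2$, the target becomes $b_t^3$, which falls by at most $3\delta b_t^2$ in one step. This fall is at most $3\delta$ times the averaging weight, so a lag of at most $3\delta$ is preserved, however small the step size becomes.

## 4. Comparison and Discussion

### 4.1. The Published Bounds

For one cycle with $\eta_0=1/L$, Theorem 2 gives

$$\Delta_{T+1}\le e^{-\mu(T-1)/(4L)}\Delta_1+1.12\,\frac{\sigma^2L^{2/3}}{\mu^{5/3}T^{2/3}}. \tag{8}$$

To compare this with [4], define

$$R(z)=2e^{-4/3}\Big(\frac{8T^2}z\Big)^{4/3}+\Gamma\Big(\frac53\Big)\Big(\frac{6T^2}z\Big)^{5/3}.$$

Theorem 2 of [4] is printed as

$$\Delta_{T+1}\le e^{-\mu(T-1)/(6L)}\Delta_1+\frac{\pi}{196LT^4}R(\mu). \tag{9}$$

This does not involve $\sigma$, and Section 4.2 shows that it is false in general. The intended bound can be read from the derivation in [4]. The coefficient in the next-to-last display of that proof is $4\eta_0^2(\pi/(4T))^4$, and it must be multiplied by the factor $L\sigma^2/2$ from Lemma 6 there. Moreover, the exponent in the proof of Lemma 8 there contains $\mu\eta_0$, which must replace $\mu$ in $R$. Restoring these factors gives

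$$\Delta_{T+1}\le e^{-\mu(T-1)/(6L)}\Delta_1+\frac{\pi^4\sigma^2}{128LT^4}R(\mu/L). \tag{10}$$

The Gamma term of (10) alone is at least $13.6\,\sigma^2L^{2/3}\mu^{-5/3}T^{-2/3}$. Thus (8) implies (10) for all values of the parameters. It also implies the printed inequality (9) whenever $\sigma^2L^{5/3}\le1/4$, because the Gamma term of (9) exceeds $0.28\,L^{-1}\mu^{-5/3}T^{-2/3}$.

Similarly, Theorem 1 of [4] is printed with $12/L$ where its derivation has $12L$. The printed form fails for $f(x)=3x^2/2$, $L=3$, $\sigma=0$, $T=2$, and $x_1\ne0$, where it would assert $6\Delta_1\le2\sqrt2\,\Delta_1$. Our Theorem 1 has the factor $12L$ and lowers the noise constant from $3\pi^4/10$ to $1$.

### 4.2. A Quadratic Example

The following example shows that (9) has to be corrected. It is not used in Section 3.

**Proposition 1.** *Let $f(x)=Lx^2/2$ on $\mathbb R$, and let $g_t$ be the gradient at $x_t$ of one of the two functions $Lx^2/2\pm\sigma x$, chosen uniformly and independently at each step. Then A1–A3 hold with $\mu=L$. For $x_1=0$ and $\eta_0=1/L$,*

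$$\liminf_{T\to\infty}T^{2/3}\Delta_{T+1}\ge\frac14\Gamma\Big(\frac53\Big)\Big(\frac{9\pi^2}{32}\Big)^{1/3}\frac{\sigma^2}L\ge0.317\,\frac{\sigma^2}L.$$

**Proof.** The assumptions hold with equality, and $\Delta_{t+1}=(1-L\eta_t)^2\Delta_t+L\sigma^2\eta_t^2/2$. With $a_k=L\eta_{T-k}=2\sin^2(\pi k/(4T))$, this gives

$$\Delta_{T+1}=\frac{\sigma^2}{2L}\sum_{k=1}^{T-1}h_k,\qquad h_k=a_k^2\prod_{j=0}^{k-1}(1-a_j)^2.$$

Set $h_k=0$ for $k\ge T$, and let $\kappa=\pi^2/8$. Fix $s>0$ and take $k=\lceil sT^{2/3}\rceil$. As $T\to\infty$, we have $a_j=(1+o(1))\kappa j^2/T^2$ uniformly for $1\le j\le k$. Hence

$$T^{2/3}a_k\to\kappa s^2,\qquad\sum_{j<k}a_j\to\frac{\kappa s^3}3,\qquad\max_{j<k}a_j\to0,$$

and so $T^{4/3}h_k\to\kappa^2s^4e^{-2\kappa s^3/3}$. By Fatou's lemma,

$$\liminf_{T\to\infty}T^{2/3}\sum_{k\ge1}h_k=\liminf_{T\to\infty}\int_0^\infty T^{4/3}h_{\lceil sT^{2/3}\rceil}\,ds\ge\int_0^\infty\kappa^2s^4e^{-2\kappa s^3/3}\,ds=\frac12\Gamma\Big(\frac53\Big)\Big(\frac{9\kappa}4\Big)^{1/3}.$$

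Multiplying by $\sigma^2/(2L)$ completes the proof. □

Take $L=\mu=\sigma=1$ in this example. The right side of (9), multiplied by $T^{2/3}$, tends to $\pi\Gamma(5/3)6^{5/3}/196<0.287$. Therefore (9) fails for all large $T$, and inserting powers of $\sigma$, $L$, or $\mu$ cannot repair it without a larger numerical constant. The example also shows that the exponent $2/3$ of $T$ in (8) is sharp, and that the constant $1.12$ is within a factor $3.6$ of the best possible.

### 4.3. Methods of Proof

All the proofs in Table 1 start from a recursion of the form (6) and use a lower bound on $\sum_t\eta_t$ for the initial error. They differ in how they treat the noise.

**Table 1.** Treatment of the noise for step sizes that vanish quadratically.

| Proof | Steps after the recursion | Division into ranges |
|---|---|---|
| [7] (cosine), [4] (sine) | Expansion, cubic bounds on tail sums, comparison of a sum with a Gamma integral | At the maximum of the summand |
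| [8] (cosine) | Generalized Chung's lemma, choice of a cut-off, extension lemma | At the cut-off |
| Section 3.2 | Lemma 3 | None |

The proof of (7) uses only $0\le\eta_t\le1/L$ and $b_t-b_{t+1}\le\delta$. Increases in the step size therefore cost nothing, which is why restarts need no separate argument. The cosine step size $\eta_t=\eta_0\cos^2(\pi t/(2T))$ satisfies these conditions with $\delta=\pi\sqrt{\mu\eta_0}/(2T)$. The same proof thus gives the rate of [7], with the noise term of (5) multiplied by $2^{1/3}$.

### 4.4. Limitations

Like the theorems of [4], our results concern SGD without momentum, whereas the experiments there use Nesterov momentum. The framework of [8] also covers other PL exponents, a weaker variance assumption, and random reshuffling, which we do not treat. Proposition 1 has $\mu=L$, so it does not determine the best dependence on the ratio $L/\mu$.

## 5. Conclusions

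The $O(\mu^{-5/3}T^{-2/3})$ rate of SGD with the sine step size follows from the descent inequality and one concavity estimate. The noise term depends on only two properties of the schedule: its square root falls by $O(1/T)$ per iteration, and it ends at zero. The resulting bound strengthens the corrected main theorem of [4] and holds after any number of warm restarts. Future work could look for similar comparison sequences for momentum methods and for other PL exponents.
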